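# Constant-stepsize Emphatic Temporal-difference Learning without Constraints: Exact Tails and an Unconditionally Stable Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the emphatic temporal-difference algorithm ETD(λ) for off-policy evaluation, with a constant stepsize and without projection or truncation. We determine how weak its stability is, and then repair it.

For small stepsizes the iterates converge in distribution. However, on noisy problems whose traces can grow geometrically, and for almost all features, the limit law gives mass $\exp(-(2+o(1))\sqrt{J\log x})$ to $\{|\theta|>x\}$. The constant $J$ is explicit and does not depend on the stepsize, λ or the features. Thus no moment of positive order is finite. Almost surely $\limsup_t\log|\theta_t|/(\log t)^2=1/(4J)$, and the same holds for the averaged iterates.

We then show that adding one zero-mean term makes every sampled matrix of ETD(λ) monotone and of rank at most two. The resulting implicit algorithm has linear cost per step and no new parameter. It is nonexpansive on every trajectory for every stepsize. Its iterates have bounded variance even when the variance of the traces is unbounded, and they approach the ETD(λ) solution in mean square as the stepsize decreases. It also satisfies a finite-time error bound that involves no mixing time, condition number or number of states.

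**Keywords:** temporal-difference methods; off-policy learning; stochastic approximation; large deviations; monotone operators

## 1 Introduction

In off-policy learning, the value function of a target policy is estimated from a trajectory generated by a different behavior policy. With linear function approximation, TD(λ) can diverge in this setting [1, 24]. The emphatic algorithm ETD(λ) of Sutton, Mahmood and White [22] reweights the updates so that their *mean* matrix is positive definite. Yu [26] proved that it converges almost surely for stepsizes of order $1/t$; see also [16].

In applications a constant stepsize is usually preferred. Yu [27] analyzed this case for constrained versions of the algorithm. These project the iterates onto a ball whose radius must exceed a model-dependent threshold, and some also truncate or perturb the updates. That paper leaves open how to overcome the high variance of the iterates, and it asks about finite-time and large deviations properties.

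Later work has mostly addressed the variance by changing the traces. They have been discounted more heavily [10], truncated [29], restarted [8], or replaced by learned expectations [11]. The constant-stepsize theory of unprojected linear stochastic approximation in [7, 20, 28] needs bounded or very light-tailed update matrices, so it does not cover ETD(λ). Borkar et al. [3] showed, with an example driven by a queue, that second moments can diverge without such conditions.

The purpose of this paper is to answer two questions. What does ETD(λ) do when the constraints are removed? Can it be made stable at every stepsize while keeping its traces and its mean dynamics? Roughly speaking, our results are as follows.

1. For small stepsizes, unconstrained ETD(λ) converges in distribution to a law concentrated near the desired solution (Theorem 3.1).
2. This law typically has a tail heavier than any power, and we compute its logarithmic asymptotics exactly. At every stepsize, the iterates and their averages grow faster than any polynomial along a subsequence (Theorem 3.2). The projection therefore cannot be dropped from the results on averaged iterates in [27].
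3. The positivity of the mean matrix can be realized *sample by sample* (Proposition 3.1). This yields an algorithm of linear complexity that is stable for every stepsize, even when the policies change adaptively (Theorem 3.3).
4. This algorithm has an explicit prediction error bound on arbitrary state spaces (Theorem 3.4). On finite problems its variance is bounded, its averages converge almost surely, and its mean-square error relative to the ETD(λ) solution vanishes with the stepsize (Theorem 3.5).

Multiplicative noise is known to produce power tails [9, 12]. In ETD(λ) it acts twice, once in the traces and once in the iterates. The logarithm of the iterates then behaves like the area under an excursion of a random walk, whose large deviations were studied for queues by Duffy and Meyn [6].

The variant uses implicit steps, which were applied to TD learning in [23] and to random monotone operators in [2]. Its key identity is a samplewise, off-policy counterpart of the Dirichlet-form description of the mean TD update [18]. Saddle-point forms of gradient-TD also have monotone samples [15], but they solve a different equation, whose solution can be arbitrarily poor off-policy [13].

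Section 2 gives the background. Section 3 states the results, Section 4 proves them, and Section 5 discusses their scope. Appendix A collects the properties of the traces that we use.

## 2 Preliminaries

### 2.1 Off-policy Policy Evaluation

Consider a Markov decision process with $N$ states, finitely many actions, transition probabilities $p(s'\mid s,a)$ and discount factor $\gamma\in(0,1)$. A behavior policy $\pi^o$ generates states, actions and rewards $(S_t,A_t,R_t)$. Given the states and actions, the rewards are independent. The law of $R_t$ depends only on $(S_t,A_t,S_{t+1})$ and has finite variance.

We approximate the value function $v_\pi$ of a target policy $\pi$ by $\phi(s)^\top\theta$. The feature vectors $\phi(s)\in\mathbb R^n$ are the rows of a matrix $\Phi$. Except in Theorems 3.3 and 3.4, we assume the following.

**Assumption 2.1.** The state chain under $\pi^o$ is irreducible and aperiodic, $\pi^o(a\mid s)>0$ whenever $\pi(a\mid s)>0$, and $\Phi$ has rank $n$.

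Write $\rho(s,a)=\pi(a\mid s)/\pi^o(a\mid s)$, $\rho_t=\rho(S_t,A_t)$ and $\phi_t=\phi(S_t)$. Let $\mathcal F_t$ be the history up to and including $S_t$, and let $\mathbb E_t,\mathbf P_t$ denote conditioning on it. Then $\mathbb E_t\rho_t=1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.2 The ETD(λ) Algorithm

Let $\lambda_t=\lambda(S_t)\in[0,1]$, and let $i_t=i(S_t)>0$ be the interest weights. Rescaling the interest only rescales the stepsize, so we take $1\le i(s)\le\bar\imath$. Starting from $F_0=i_0$ and $e_0=F_0\phi_0$, the traces are

$$F_t=\gamma\rho_{t-1}F_{t-1}+i_t,\qquad M_t=\lambda_ti_t+(1-\lambda_t)F_t,\qquad e_t=\gamma\lambda_t\rho_{t-1}e_{t-1}+M_t\phi_t. \tag{2.1}$$

With a deterministic $\theta_0$ and a stepsize $\alpha>0$, ETD(λ) is

$$\theta_{t+1}=\theta_t+\alpha(b_t-H_t\theta_t),\qquad b_t=\rho_tR_te_t,\qquad H_t=\rho_te_t(\phi_t-\gamma\phi_{t+1})^\top. \tag{2.2}$$

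The averaged iterates are $\bar\theta_t=t^{-1}\sum_{k<t}\theta_k$.

The data and traces have a *stationary version* indexed by $t\in\mathbb Z$ (Appendix A). Let $H$ and $b$ be the stationary means of $H_t$ and $b_t$. By [27, Theorem 2.1 and Corollary 2.1], where $H$ is denoted $-C$, there is $c>0$ with $v^\top Hv\ge c|v|^2$ for all $v$. The vector $\theta^*=H^{-1}b$ is the solution that ETD(λ) aims at.

### 2.3 Two Constants Associated with the Policies

Put $w_t=\gamma\rho_t$. For real $u$, let $\Lambda(u)$ be the logarithm of the spectral radius of the matrix

$$P_u(s,s')=\sum_{a:\,\pi(a\mid s)>0}\pi^o(a\mid s)\,p(s'\mid s,a)\,\big(\gamma\rho(s,a)\big)^u .$$

The function $\Lambda$ is convex, with $\Lambda(0)\le0$ and $\Lambda(1)=\log\gamma<0$. Define

$$\kappa=\sup\{u\ge1:\Lambda(u)<0\}\in(1,\infty],\qquad J=-\int_0^\kappa\Lambda(u)\,du>0\quad\text{if }\kappa<\infty .$$

The case $\kappa<\infty$ is the usual one at long horizons. If the target chain is irreducible with stationary law $d_\pi$, then

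$$\Lambda'(1)=\log\gamma+\sum_sd_\pi(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi^o(\cdot\mid s)\big).$$

So $\kappa<\infty$ whenever $\pi\ne\pi^o$ and $\gamma$ is close enough to 1.

## 3 Results for Constant Stepsize

### 3.1 Main Results for ETD(λ)

**Theorem 3.1 (convergence in distribution).** *Under Assumption 2.1 there is $\alpha_0>0$ such that the following hold.*

*(i) For $\alpha\le\alpha_0$, the recursion (2.2) has a stationary solution $\{\vartheta^\alpha_t\}$. From any $S_0$ and $\theta_0$, the iterates can be coupled with it so that $\theta_t-\vartheta^\alpha_t\to0$ exponentially fast, almost surely. In particular, $\theta_t$ converges in distribution to the law $\mu_\alpha$ of $\vartheta_0^\alpha$.*

*(ii) For $1<q<\min\{\kappa,2\}$, the family $\{\alpha^{-(1-1/q)}(\vartheta_0^\alpha-\theta^*):\alpha\le\alpha_0\}$ is tight.*

This suggests that averaging the iterates should give an accurate estimate. The next theorem shows that it does not.

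**Assumption 3.1.** The state chain under $\pi$ is irreducible and $\kappa<\infty$. Some transition $(s,a,s')$ with $\pi(a\mid s)p(s'\mid s,a)>0$ has a reward that is not almost surely constant.

**Theorem 3.2 (exact tails and growth).** *Let Assumptions 2.1 and 3.1 hold, and fix any $\alpha>0$. For Lebesgue-almost every $\Phi$ the following hold.*

*(i) Almost surely,*

$$\limsup_{t\to\infty}\frac{\log|\theta_t|}{(\log t)^2}=\limsup_{t\to\infty}\frac{\log|\bar\theta_t|}{(\log t)^2}\ \ge\ \frac1{4J}.$$

*(ii) If $\alpha\le\alpha_0$, then equality holds in (i), and*

$$\lim_{x\to\infty}\frac{\log\mu_\alpha(|\theta|>x)}{\sqrt{\log x}}=-2\sqrt J .$$

*The upper bounds in (ii) hold for every $\Phi$ of rank $n$.*

By (ii), $\mu_\alpha$ has no finite moment of positive order. By (i) and the Borel–Cantelli lemma, $\sup_t\mathbb E|\theta_t|^p=\infty$ for every $p>0$, whatever the stepsize. This is so even when $\kappa>2$ and the traces have bounded variance.

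**Remark 3.1 (an example).** Take one state, two equally likely actions, a deterministic target policy and $\gamma>1/2$. Then $\Lambda(u)=u\log(2\gamma)-\log2$ and $1/(4J)=\log(2\gamma)/(2\log^22)$. The longest run of the target action before time $t$ has length about $\log_2t$. Its $j$-th step multiplies the error by about $\alpha(2\gamma)^j$, and the product of these factors gives the stated growth.

### 3.2 An Unconditionally Stable Variant

The vector $x_t=e_t/F_t$ is a convex combination of past features (Proposition A.1). Put $U_t=e_t(\phi_t-\frac12x_t)^\top$ and

$$K_t=H_t+U_{t+1}-\rho_tU_t=\rho_te_t\big(\tfrac12x_t-\gamma\phi_{t+1}\big)^\top+e_{t+1}\big(\phi_{t+1}-\tfrac12x_{t+1}\big)^\top. \tag{3.1}$$

Since $\mathbb E_t\rho_t=1$, the added term has stationary mean zero. Hence $K_t$ has the same mean $H$ as $H_t$. Unlike $H_t$, it is always *monotone*, meaning that $v^\top K_tv\ge0$ for all $v$.

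**Proposition 3.1 (samplewise monotonicity).** *Let $d_t=x_t-\phi_{t+1}$ and*

$$\omega_0=(1-\gamma)\rho_tF_t,\qquad \omega_1=\gamma(1-\lambda_{t+1})\rho_tF_t,\qquad \omega_2=\gamma\lambda_{t+1}\rho_tF_t .$$

*On every trajectory,*

$$2K_t=\omega_0\,x_tx_t^\top+i_{t+1}\,\phi_{t+1}\phi_{t+1}^\top+\Big(\omega_1+\frac{\omega_2M_{t+1}}{F_{t+1}}\Big)d_td_t^\top+\omega_1\big(x_td_t^\top-d_tx_t^\top\big). \tag{3.2}$$

The first three terms are positive semidefinite and the last is skew-symmetric. We define **monotone ETD(λ)** by

$$\theta_{t+1}=\theta_t+\alpha(b_t-K_t\theta_{t+1}). \tag{3.3}$$

By (3.2), $I+\alpha K_t$ is invertible. By (3.1), $K_t=XY^\top$ with $X,Y\in\mathbb R^{n\times2}$, so

$$(I+\alpha K_t)^{-1}=I-\alpha X(I_2+\alpha Y^\top X)^{-1}Y^\top .$$

A step therefore costs $O(n)$ operations and uses the same data as a step of ETD(λ).

The first result needs no Markov structure.

**Theorem 3.3 (stability for every stepsize).** *Let $\{\mathcal F_t\}$ be any filtration. Let $\phi_t\in\mathbb R^n$, $\lambda_t\in[0,1]$, $i_t\in[1,\bar\imath]$, $\rho_{t-1}\ge0$ and $R_{t-1}$ be $\mathcal F_t$-measurable. Let $\theta_t$ follow (3.3) with any $\alpha>0$.*

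*(i) On every trajectory the map $\theta_t\mapsto\theta_{t+1}$ is nonexpansive, and*

$$|\theta_{t+1}|^2+|\theta_{t+1}-\theta_t|^2+\alpha(\phi_{t+1}^\top\theta_{t+1})^2\le|\theta_t|^2+\frac{\alpha\rho_tF_tR_t^2}{1-\gamma}. \tag{3.4}$$

*(ii) If $\mathbb E_t\rho_t\le1$ and $\mathbb E_t[\rho_tR_t^2]\le\sigma^2$ for all $t$, then*

$$\frac1T\sum_{t=1}^T\mathbb E(\phi_t^\top\theta_t)^2\le\frac{\bar\imath\,\sigma^2}{(1-\gamma)^2}+\frac{|\theta_0|^2}{\alpha T}.$$

*(iii) Suppose in addition that the features are bounded and that $\mathbb E_t[\phi_{t+h}\phi_{t+h}^\top]\succeq\epsilon I$ for all $t$, for some $h\ge1$ and $\epsilon>0$. Then $\sup_t\mathbb E|\theta_t|^2<\infty$.*

For unit interest, the leading term in (ii) is exactly the squared value of a constant reward $\sigma$. The theorem also covers control. Take state-action features, and let $\rho_t$ be the likelihood ratio of $A_{t+1}$ for a policy that is greedy with respect to $\theta_t$. In that case the theorem asserts stability only.

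For a fixed target policy we can also bound the error.

**Theorem 3.4 (finite-time prediction error).** *Let the state space be arbitrary. Let the behavior policy depend on the history in any way, provided that it covers $\pi$ with $\rho_t\le\bar\rho$. Let $i\equiv1$, $|\phi(s)|\le1$ and $|R_t|\le(1-\gamma)V$. Let $\theta^\circ$ satisfy $|\phi(s)^\top\theta^\circ|\le V$ and $|\phi(s)^\top\theta^\circ-v_\pi(s)|\le\varepsilon$ for all $s$. Choose $q\in(1,2]$ with $\eta=1-\gamma\bar\rho^{\,1-1/q}>0$. Then for every $\alpha>0$ and $T\ge1$, the iterates (3.3) satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\big(\phi_t^\top\theta_t-v_\pi(S_t)\big)^2\le C_0\left[\frac{\varepsilon^2}{(1-\gamma)^2}+\frac{|\theta_0-\theta^\circ|^2}{\alpha T}+\Big(\bar\rho+\frac1{1-\gamma}\Big)\frac{V^2\alpha^{q-1}}{\eta^q}\right],$$

*where $C_0$ is an absolute constant.*

An admissible $q$ exists for all $\gamma$ and $\bar\rho$. With $\alpha=T^{-1/q}$, the last two terms are $O(T^{-(1-1/q)})$.

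Finally, we return to the setting of Section 3.1.

**Theorem 3.5 (mean-square error and averaging).** *Let Assumption 2.1 hold and let $1<q<\min\{\kappa,2\}$. There are $L,\nu>0$, independent of $\alpha$, such that the iterates (3.3) satisfy the following for every $\alpha>0$.*

*(i) For all $t$,*

$$\mathbb E|\theta_t-\theta^*|^2\le Le^{-\nu\min\{\alpha,1\}t}\,|\theta_0-\theta^*|^2+L\max\{\alpha^{q-1},\alpha\}.$$

*(ii) The iterates converge in distribution to a law with finite variance that does not depend on $S_0$ or $\theta_0$. The averages $\bar\theta_t$ converge almost surely to its mean $\theta^\alpha$. For $\alpha<1$, we have $|\theta^\alpha-\theta^*|\le L\alpha^{q-1}$.*

## 4 Proofs for Section 3

The constants $L<\infty$, $\nu>0$ and $r\in(0,1)$ may change from line to line. They do not depend on time. They depend on $\alpha$ only in Lemma 4.1 and Section 4.2.

### 4.1 Proof of Theorem 3.1

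The first lemma is essentially known [4, 21]. We include a proof of the form that we need.

**Lemma 4.1.** *Let $(\Gamma_t,u_t)$, $t\in\mathbb Z$, be a stationary mixing sequence of matrices and vectors, with $\log^+\|\Gamma_0\|$ and $\log^+|u_0|$ integrable. Put $\Pi_{s,t}=\Gamma_{t-1}\cdots\Gamma_s$, and suppose $\mathbb E\log\|\Pi_{0,m}\|<0$ for some $m$. Then $\vartheta_t=\sum_{s<t}\Pi_{s+1,t}u_s$ converges almost surely and solves $\vartheta_{t+1}=\Gamma_t\vartheta_t+u_t$.*

*Suppose also that $\theta_{t+1}=\Gamma_t'\theta_t+u_t'$, where $\Gamma'_t-\Gamma_t$ and $u'_t-u_t$ almost surely tend to zero exponentially fast. Then so does $\theta_t-\vartheta_t$.*

*Proof.* Choose $\delta>0$ with $\mathbb E\log(\|\Pi_{0,m}\|+\delta)=-\nu m<0$. Almost surely, $\log^+\|\Gamma_t\|$ and $\log^+|u_t|$ are $o(|t|)$. The ergodic theorem, applied backward to blocks of length $m$, gives convergence of the series. Applied forward, it gives

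$$\log\|\Pi_{s,t}\|\le-\nu(t-s)+o(t)\quad\text{uniformly in }0\le s\le t.$$

Hence $|\vartheta_t|\le e^{o(t)}$. The primed block products are eventually within $\delta$ of the unprimed ones, so the primed products obey the same bound. The difference $\theta_t-\vartheta_t$ follows the primed linear recursion with input $(\Gamma_t'-\Gamma_t)\vartheta_t+u'_t-u_t$. This input decays exponentially, so the difference does too. ∎

Now take $\Gamma_t=I-\alpha H_t$ and $u_t=\alpha b_t$. Fix $q\in(1,\min\{\kappa,2\})$. For an integer $m$ and $\alpha_0\le\min\{1,c/(m\|H\|^2)\}$, put

$$\Sigma_t=\sum_{j=t}^{t+m-1}\|H_j\|,\qquad Y_t=-\frac{cm}2+\Big\|\sum_{j=t}^{t+m-1}(H_j-H)\Big\|+2\alpha_0^{q-1}\Sigma_t^q .$$

We claim that

$$\max\{\log\|\Pi_{t,t+m}\|,-1\}\le\alpha Y_t\qquad\text{for all }\alpha\le\alpha_0. \tag{4.1}$$

The restriction on $\alpha_0$ gives $\alpha cm\le1$ and $\|I-\alpha mH\|\le1-\alpha cm/2$. If $\alpha\Sigma_t\le1$, expand the product. Its terms of degree at least two contribute at most $e^{\alpha\Sigma_t}-1-\alpha\Sigma_t\le(\alpha\Sigma_t)^q$. If $\alpha\Sigma_t>1$, then

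$$\log\|\Pi_{t,t+m}\|\le\alpha\Sigma_t\le-\alpha cm/2+2(\alpha\Sigma_t)^q.$$

This proves (4.1).

Let $\bar F=2\bar\imath/(1-\gamma)$ and $r_0=(1+\gamma)/2$. Choose $L_0$ with $\|H_t\|\le L_0F_t$. By Propositions A.1 and A.2,

$$\mathbb E_tY_t\le-cm/2+Lm^{1/q}F_t+L\alpha_0^{q-1}m^qF_t^q .$$

We can therefore fix $m$ large, and then $\alpha_0$ small, so that

$$\mathbb EY_t\le-\frac{cm}4\ \text{ in the stationary version},\qquad \mathbb E_tY_t\le-1-\frac{L_0\bar F}{1-r_0}\ \text{ on }\{F_t\le\bar F\}. \tag{4.2}$$

*Part (i).* The stationary version is mixing, because it is a function of an aperiodic finite chain and conditionally independent rewards. Couple the actual trajectory with it so that states, actions and rewards agree after a finite time. By Proposition A.1(ii), the two trace sequences then differ by $O(\gamma^t)$. Lemma 4.1 applies by (4.1) and (4.2).

*Part (ii).* Work in the stationary version. Since $Y_t$ does not depend on $\alpha$, the ergodic theorem gives a finite random variable $D$ with

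$$\|\Pi_{-k,0}\|\le e^{\alpha(D-ck/8)}\qquad\text{for all }k\ge0\text{ and }\alpha\le\alpha_0.$$

Let $B_k=\sum_{j=1}^k(b_{-j}-H_{-j}\theta^*)$, and let $q$ now be any exponent allowed in (ii). Apply Proposition A.2 with a slightly larger exponent along dyadic values of $k$. The Borel–Cantelli lemma gives $\sup_k|B_k|/k^{1/q}<\infty$ almost surely. Summation by parts gives

$$\vartheta_0^\alpha-\theta^*=\alpha^2\sum_{k\ge1}\Pi_{-k+1,0}H_{-k}B_k .$$

Up to a finite random factor that does not depend on $\alpha$, its norm is at most $\alpha^2\sum_ke^{-\alpha ck/8}k^{1/q}F_{-k}$. The mean of this sum is $O(\alpha^{1-1/q})$. ∎

### 4.2 Proof of Theorem 3.2

#### 4.2.1 Areas under the Logarithm of the Trace

Define

$$Z_{t,l}=\sum_{j=1}^l\log(w_t\cdots w_{t+j-1})\in[-\infty,\infty).$$

**Lemma 4.2.** *For all $l\ge1$ and $y\ge0$,*

$$\mathbf P_t(Z_{t,l}\ge y)\le Le^{-2\sqrt{Jy}}. \tag{4.3}$$

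*For every $\epsilon>0$, uniformly in $S_t$ as $l\to\infty$,*

$$\mathbf P_t\big(Z_{t,l}\ge(1-\epsilon)Jl^2/\kappa^2\big)\ge e^{-(2J/\kappa+o(1))l}. \tag{4.4}$$

*Proof.* Fix a real $u$. Since $Z_{t,l}=\sum_{k=0}^{l-1}(l-k)\log w_{t+k}$,

$$\mathbb E_t\big[e^{uZ_{t,l}/l};\,Z_{t,l}>-\infty\big]=\big(P_uP_{u(l-1)/l}\cdots P_{u/l}\mathbf 1\big)(S_t).$$

The matrices $P_v$ are irreducible, so their Perron eigenvalues and normalized positive eigenvectors are smooth in $v$. The eigenvectors of consecutive factors thus have entrywise ratios $1+O(1/l)$. It follows that the expectation equals $e^{l\Psi(u)+O(1)}$, where $\Psi(u)=\int_0^1\Lambda(uv)\,dv$. Since $\Lambda(\kappa)=0$,

$$\Psi(\kappa)=-J/\kappa,\qquad\Psi'(\kappa)=J/\kappa^2 .$$

Markov's inequality at $u=\kappa$ bounds the probability in (4.3) by $Le^{-\kappa y/l-Jl/\kappa}$. This is at most $Le^{-2\sqrt{Jy}}$.

For (4.4), use the Gärtner–Ellis theorem [5, Theorem 2.3.6]. It states that a finite, differentiable limiting cumulant function yields the large deviation principle with its Legendre transform as rate. Apply it to $Z_{t,l}/l^2$ at speed $l$, conditioned on $Z_{t,l}>-\infty$. The conditioning event has probability $e^{l\Psi(0)+O(1)}$. The total cost of a neighborhood of $\Psi'(\kappa)$ is therefore at most $\kappa\Psi'(\kappa)-\Psi(\kappa)=2J/\kappa$. ∎

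Divide time into cycles by $\tau_0=0$ and $\tau_{k+1}=\min\{t\ge\tau_k+m:F_t\le\bar F\}$. Let $\ell_k=\tau_{k+1}-\tau_k$. We have $\mathbb E_tF_{t+1}\le\gamma F_t+\bar\imath$, which is at most $r_0F_t$ when $F_t>\bar F$. By induction on $j\ge0$,

$$\mathbb E_{\tau_k}\big[F_{\tau_k+m+j};\ \ell_k>m+j\big]\le\bar Fr_0^j,\qquad\mathbf P_{\tau_k}(\ell_k>m+j)\le r_0^j. \tag{4.5}$$

Put

$$G_k=\sum_{\tau_k\le j<\tau_{k+1}}\big(1+\log(1+\alpha L_0F_j)\big).$$

**Lemma 4.3.** *For every $\beta\in(0,2\sqrt J)$, there is $L$ with $\mathbb E_{\tau_k}[G_k^2e^{\beta\sqrt{G_k}}]\le L$ for all $k$.*

*Proof.* Shift time so that $\tau_k=0$ and $F_0\le\bar F$. It suffices to prove $\mathbf P_0(G_k>y)\le e^{-(2-o(1))\sqrt{Jy}}$, uniformly over such starting conditions.

Choose $B$ with $r_0^B\le e^{-2\sqrt J}$, and put $\bar l=\lceil B\sqrt y\rceil$. By (4.5) we may restrict to the event $\ell_k\le\bar l$. Let $W_0=0$ and $W_{j+1}=(W_j+\log w_j)^+$. Expanding (2.1) gives $F_j\le\bar F(j+1)e^{W_j}$. Hence

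$$G_k\le\sum_{j\le\bar l}W_j+o(y).$$

The set $\{j\le\bar l:W_j>0\}$ splits into maximal intervals $\{s+1,\dots,s+l\}$. On such an interval the sum of the $W_j$ equals $Z_{s,l}$, which is at most $Ll^2$.

Given $\epsilon>0$, choose $\delta>0$ so small that the intervals with $l\le\delta\sqrt y$ contribute at most $\epsilon y$ in total. There are at most $(B+1)/\delta$ other intervals. So for large $y$, the event $G_k>y$ requires a bounded number of disjoint intervals and integers $0\le y_i\le L\bar l^2$ with

$$Z_{s_i,l_i}\ge y_i,\qquad\sum_iy_i\ge(1-2\epsilon)y.$$

The number of possible choices is polynomial in $y$. Apply (4.3) successively to the intervals, and use $\sum_i\sqrt{y_i}\ge(\sum_iy_i)^{1/2}$. Each choice then has probability at most $Le^{-2\sqrt{J(1-2\epsilon)y}}$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

#### 4.2.2 Upper Bounds

Let $\alpha\le\alpha_0$, and put

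$$X_k=\max\{\log\|\Pi_{\tau_k,\tau_{k+1}}\|,-1\}+2\nu\ell_k .$$

Use (4.1) on the first $m$ steps of the cycle, and $\log\|\Gamma_j\|\le\alpha L_0F_j$ on the others. By (4.2) and (4.5),

$$\mathbb E_{\tau_k}X_k\le-\alpha+2\nu\big(m+(1-r_0)^{-1}\big).$$

Fix $\nu\in(0,1/2]$ so that this is nonpositive. Then $|X_k|\le G_k$. Moreover, $\log\|\Pi_{s,t}\|+2\nu(t-s)\le G_k$ whenever $\tau_k\le s\le t\le\tau_{k+1}$.

We show that for each $\beta\in(0,2\sqrt J)$,

$$\mathbf P\big(\log\|\Pi_{s,s+l}\|+2\nu l>x\big)\le Le^{-\beta\sqrt x}\qquad\text{for all }s,l\ge0\text{ and }x\ge\max\{1,\nu l\}. \tag{4.6}$$

We use the classical truncation method [17]. With $h=\beta/\sqrt x$, every real $X$ satisfies

$$e^{h(X\wedge x)}\le1+hX+h^2X^2e^{\beta\sqrt{X^+}}.$$

Lemma 4.3 therefore gives

$$\mathbb E_{\tau_k}e^{h(X_k\wedge x)}\le1+L/x,\qquad\mathbb E_{\tau_k}e^{h(G_k\wedge x)}\le L,\qquad\mathbf P_{\tau_k}(G_k>x)\le Le^{-\beta\sqrt x}.$$

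Consider a sum $G_j+X_{j+1}+\dots+X_{j+k-1}+G_{j+k}$ with $1\le k\le l+1$. Either some term exceeds $x$, or the sum equals its truncated version. Since $l\le x/\nu$, the probability given $\mathcal F_{\tau_j}$ that the sum exceeds $x$ is at most

$$L(l+2)e^{-\beta\sqrt x}+L(1+L/x)^le^{-hx}\le Lxe^{-\beta\sqrt x}.$$

The quantity in (4.6) is bounded by such a sum, where $j$ is the cycle containing $s$. By (4.5), the probability that this cycle began before time $s-x$ is at most $Lr_0^x$. Take a union bound over its remaining starting times and over $k$. This adds a factor polynomial in $x$, which is absorbed by starting from a larger $\beta$. This proves (4.6).

Now write

$$\theta_t=\Pi_{0,t}\theta_0+\alpha\sum_{l=0}^{t-1}\Pi_{t-l,t}\,b_{t-l-1}.$$

Let $y\ge1$ and $\epsilon>0$. We apply (4.6) with $x=y+\nu l$, and Markov's inequality to the vectors $b_j$. Outside an event of probability at most

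$$L\sum_{l\ge0}\big(e^{-\beta\sqrt{y+\nu l}}+e^{-\epsilon y-\nu l/2}\big),$$

we have $\|\Pi_{t-l,t}\|\le e^{y-\nu l}$ and $|b_{t-l-1}|\le e^{\epsilon y+\nu l/2}$ for all $l$. In that case $|\theta_t|\le Le^{(1+\epsilon)y}$. As $\epsilon$ and $\beta$ are arbitrary, for every $\beta\in(0,2\sqrt J)$ we obtain

$$\sup_t\mathbf P(\log|\theta_t|>y)\le Le^{-\beta\sqrt y}.$$

This bound passes to the weak limit $\mu_\alpha$. Taking $y=((1+\epsilon)\beta^{-1}\log t)^2$ and using the Borel–Cantelli lemma gives $\limsup_t\log|\theta_t|/(\log t)^2\le1/(4J)$.

#### 4.2.3 Lower Bounds

A product of large matrices need not be large. We rule out cancellation by viewing the product as a polynomial in the features.

Let $\mathbf u$ be the first coordinate vector, and replace each $\phi(s)$ by $\phi(s)+z\mathbf u$. By Fubini's theorem, it suffices to prove the lower bounds for each $\Phi$ and almost every real $z$.

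Fix $\epsilon\in(0,1/4)$. Let $\mathcal B_{t,l}$ be the event that the noisy transition of Assumption 3.1 occurs at time $t$ and that $Z_{t+1,l}\ge(1-\epsilon)Jl^2/\kappa^2$. This event does not depend on $z$.

The iterate $\theta_{t+l+1}$ is affine in $R_t$, with coefficient

$$g_{t,l}=\alpha\rho_t\,\Pi_{t+1,t+l+1}\,e_t .$$

This coefficient is determined by the states and actions. Since the reward is nondegenerate, there is $\delta>0$ such that on $\mathcal B_{t,l}$,

$$\mathbf P\big(|\theta_{t+l+1}|\ge\delta|g_{t,l}|\ \big|\ \text{all states and actions, and all rewards except }R_t\big)\ge\delta. \tag{4.7}$$

The same is true for the stationary solution when it exists.

By Proposition A.1(i), the shift of the features replaces $e_j$ by $e_j+zF_j\mathbf u$. So $H_j$ is quadratic in $z$, with leading coefficient $(1-\gamma)\rho_jF_j\mathbf u\mathbf u^\top$. On $\mathcal B_{t,l}$, the polynomial $z\mapsto\mathbf u^\top g_{t,l}$ thus has degree $2l+1$. Its leading coefficient has absolute value

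$$\alpha\rho_tF_t\prod_{j=t+1}^{t+l}\alpha(1-\gamma)\rho_jF_j\ \ge\ e^{Z_{t+1,l}-Ll},$$

because $\rho_jF_j\ge w_{t+1}\cdots w_j$.

Let $E_{t,l}$ be the set of real $z$ within distance $l^{-3}$ of a complex root of this polynomial. Its Lebesgue measure is at most $6l^{-2}$. Outside it, the product of the distances to the roots is at least $l^{-3(2l+1)}=e^{-o(l^2)}$. Hence, for all $l$ beyond a deterministic threshold,

$$\log(\delta|g_{t,l}|)\ge(1-2\epsilon)Jl^2/\kappa^2\qquad\text{on }\mathcal B_{t,l},\text{ for }z\notin E_{t,l}. \tag{4.8}$$

*The tail.* In the stationary version,

$$\int\sum_l\mathbf P(z\in E_{0,l}\mid\mathcal B_{0,l})\,dz<\infty ,$$

where the sum is over large $l$. So for almost every $z$ these conditional probabilities tend to zero. For such $z$, if $\alpha\le\alpha_0$, then (4.4), (4.7) and (4.8) give

$$\mu_\alpha\big(\log|\theta|\ge(1-2\epsilon)Jl^2/\kappa^2\big)\ge e^{-(2J/\kappa+o(1))l}.$$

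Let $l\to\infty$, and then let $\epsilon\to0$ along a sequence. This gives the lower bound on the tail.

*The growth.* Let $\alpha>0$ be arbitrary, and put $l_k=\lfloor(1-\epsilon)\kappa\log(2^k)/(2J)\rfloor$. Split $[2^k,2^{k+1})$ into windows of length $l_k+N+1$. Consider the chance, given the past, that a window contains an entire occurrence of some $\mathcal B_{t,l_k}$. By irreducibility and (4.4), it is at least $2^{-(1-\epsilon/2)k}$ for large $k$. The probabilities that all windows fail are therefore summable in $k$. So almost surely, for all large $k$, there is a first such time $t_k$.

Since $\sum_kl_k^{-2}<\infty$, almost every $z$ lies in only finitely many of the sets $E_{t_k,l_k}$. By Fubini's theorem, for almost every $z$ this holds almost surely.

Now condition on the states and actions. By (4.7) and the conditional Borel–Cantelli lemma, $|\theta_{t_k+l_k+1}|\ge\delta|g_{t_k,l_k}|$ for infinitely many $k$. Then (4.8) gives

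$$\limsup_{t\to\infty}\frac{\log|\theta_t|}{(\log t)^2}\ge\frac{(1-2\epsilon)(1-\epsilon)^2}{4J}.$$

Let $\epsilon\to0$ along a sequence.

The averaged iterates have the same upper limit, because $|\bar\theta_t|\le\max_{k<t}|\theta_k|$ and $\theta_t=(t+1)\bar\theta_{t+1}-t\bar\theta_t$. This completes the proof of Theorem 3.2. ∎

### 4.3 Proofs for the Variant

#### 4.3.1 Proofs of Proposition 3.1 and Theorem 3.3

*Proof of Proposition 3.1.* Write $x=x_t$, $y=\phi_{t+1}$, $d=x-y$ and $M=M_{t+1}$. By (2.1),

$$M=i_{t+1}+\omega_1,\qquad F_{t+1}=\omega_2+M,\qquad e_{t+1}=\omega_2x+My .$$

Consequently

$$\frac{e_{t+1}e_{t+1}^\top}{F_{t+1}}=\omega_2xx^\top+Myy^\top-\frac{\omega_2M}{F_{t+1}}dd^\top. \tag{4.9}$$

Also $\rho_tF_t=\omega_0+\omega_1+\omega_2$ and $\gamma\rho_tF_t=\omega_1+\omega_2$. Substituting into (3.1) gives

$$2K_t=(\omega_0+\omega_1)xx^\top-2\omega_1xy^\top+(i_{t+1}+\omega_1)yy^\top+\frac{\omega_2M}{F_{t+1}}dd^\top .$$

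Since $xx^\top-2xy^\top+yy^\top=dd^\top+xd^\top-dx^\top$, this is (3.2). ∎

We record three facts that the remaining proofs share.

First, for every $v$,

$$(\rho_te_t^\top v)^2\le\frac{2\rho_tF_t}{1-\gamma}\,v^\top K_tv,\qquad(e_{t+1}^\top v)^2\le\frac{4F_{t+1}}{1-\gamma}\,v^\top K_tv,\qquad(\phi_{t+1}^\top v)^2\le2\,v^\top K_tv. \tag{4.10}$$

The first and third inequalities are immediate from (3.2). For the second, use (4.9) together with $\omega_1(y^\top v)^2\le2\omega_1(x^\top v)^2+2\omega_1(d^\top v)^2$.

Second, fix a reference vector $\theta^\circ$ and put

$$\Delta_t=\theta_t-\theta^\circ,\qquad D_t=\theta_{t+1}-\theta_t,\qquad \xi_t=b_t-K_t\theta^\circ,\qquad Q_t=\Delta_{t+1}^\top K_t\Delta_{t+1}\ge0 .$$

Since $D_t=\alpha(\xi_t-K_t\Delta_{t+1})$,

$$|\Delta_{t+1}|^2-|\Delta_t|^2+|D_t|^2+2\alpha Q_t=2\alpha\,\xi_t^\top\Delta_{t+1}. \tag{4.11}$$

Third, under the feature conditions of Theorem 3.3(iii),

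$$\max_{t\le j\le t+h}\mathbb E|\Delta_j|^2\le L\Big(\mathbb E(\phi_{t+h}^\top\Delta_{t+h})^2+\sum_{j=t}^{t+h-1}\mathbb E|D_j|^2\Big). \tag{4.12}$$

Indeed, $\epsilon|\Delta_t|^2\le\mathbb E_t(\phi_{t+h}^\top\Delta_t)^2$, and any two iterates in this window differ by at most $\sum_j|D_j|$.

*Proof of Theorem 3.3.* Monotonicity gives $\|(I+\alpha K_t)^{-1}\|\le1$, so the step is nonexpansive.

Take $\theta^\circ=0$ and write $a=x_t^\top\theta_{t+1}$. By (3.2),

$$2b_t^\top\theta_{t+1}-2Q_t\le\rho_tF_t\big(2R_ta-(1-\gamma)a^2\big)-(\phi_{t+1}^\top\theta_{t+1})^2.$$

Maximizing over $a$ and using (4.11) proves (3.4).

Under the conditions of (ii), $\mathbb EF_t\le\bar\imath/(1-\gamma)$. Taking expectations in (3.4) and summing proves (ii).

For (iii), sum over $h$ steps and use (4.12). This gives $\mathbb E|\theta_{t+h}|^2\le(1-\nu\min\{\alpha,1\})\mathbb E|\theta_t|^2+L\alpha$, so the second moments are bounded. ∎

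#### 4.3.2 Proof of Theorem 3.4

We treat small and large traces differently. Noise from small traces averages out, while noise from large traces is absorbed by $Q_t$. Let $\chi_t=\mathbb 1(\alpha F_t<1)$. For $1<q\le2$,

$$\chi_tF_t^2\le\alpha^{q-2}F_t^q,\qquad(1-\chi_t)F_t\le\alpha^{q-1}F_t^q. \tag{4.13}$$

Since $\mathbb E_t\rho_t^q\le\bar\rho^{\,q-1}$, Minkowski's inequality gives $\mathbb EF_t^q\le\eta^{-q}$. Also $\mathbb EF_t\le1/(1-\gamma)$. Below, $C$ denotes absolute constants.

Write $U_t\theta^\circ=c_te_t$, where $c_t$ is $\mathcal F_t$-measurable and $|c_t|\le3V/2$. Put

$$\zeta_t=\rho_te_t\big(R_t+\gamma v_\pi(S_{t+1})-v_\pi(S_t)+c_t\big).$$

The scalar in parentheses is at most $4V$ in absolute value. The Bellman equation gives $\mathbb E_t\zeta_t=c_te_t$. By (3.1), for some $|\varepsilon_t|\le2\varepsilon$, we have $\xi_t=\xi_t'+\xi_t''$ with

$$\xi_t'=\chi_t\zeta_t-\chi_{t+1}c_{t+1}e_{t+1},\qquad\xi_t''=(1-\chi_t)\zeta_t-(1-\chi_{t+1})c_{t+1}e_{t+1}+\varepsilon_t\rho_te_t .$$

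By (4.10),

$$2\xi_t''^\top\Delta_{t+1}\le Q_t+\frac C{1-\gamma}\Big[V^2(1-\chi_t)\rho_tF_t+V^2(1-\chi_{t+1})F_{t+1}+\varepsilon^2\rho_tF_t\Big].$$

Next let $s_t=\mathbb E[\chi_tc_te_t^\top\Delta_t]$. Conditioning on $\mathcal F_t$ gives

$$\mathbb E[\xi_t'^\top\Delta_{t+1}]=s_t-s_{t+1}+\mathbb E[\chi_t\zeta_t^\top D_t].$$

By (4.13) and $\mathbb E_t\rho_t^2\le\bar\rho$,

$$2\alpha\,\mathbb E[\chi_t\zeta_t^\top D_t]\le\mathbb E|D_t|^2+C\bar\rho V^2\alpha^q\eta^{-q},\qquad2\alpha|s_t|\le\mathbb E|\Delta_t|^2+CV^2\alpha^q\eta^{-q}.$$

Insert these bounds into (4.11) and sum over $t<T$. The terms $s_t$ telescope, leaving

$$\alpha\sum_{t<T}\mathbb EQ_t\le2|\Delta_0|^2+CT\Big[\frac{\alpha\varepsilon^2}{(1-\gamma)^2}+\Big(\bar\rho+\frac1{1-\gamma}\Big)\frac{V^2\alpha^q}{\eta^q}\Big].$$

The theorem follows, since $(\phi_{t+1}^\top\theta_{t+1}-v_\pi(S_{t+1}))^2\le4Q_t+2\varepsilon^2$. ∎

#### 4.3.3 Proof of Theorem 3.5

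Take $\theta^\circ=\theta^*$, so that $\xi_t$ has stationary mean zero. By (3.1), $\xi_t$ is a combination of $\rho_te_t$ and $e_{t+1}$ with coefficients of size at most $L(1+|R_t|)$. So (4.10) gives

$$2\xi_t^\top\Delta_{t+1}\le Q_t+LF_t(1+R_t^2). \tag{4.14}$$

Together with (4.11), this yields

$$\mathbb E|\Delta_{t+1}|^2+\mathbb E\big[|D_t|^2+\alpha Q_t\big]\le\mathbb E|\Delta_t|^2+L\alpha. \tag{4.15}$$

In particular, all these expectations are finite.

Choose $h$ so that all $h$-step transition probabilities are positive. Then (4.12) applies. With $\mathcal D_t=\sum_{j=t}^{t+h-1}\mathbb E[|D_j|^2+\alpha Q_j]$, it gives

$$\min\{\alpha,1\}\max_{t\le j\le t+h}\mathbb E|\Delta_j|^2\le L\mathcal D_t. \tag{4.16}$$

For $\alpha\ge1$, part (i) follows from (4.15) and (4.16).

*Part (i) for $\alpha<1$.* We use a perturbed Lyapunov function in the manner of [14]. Let $r$ be a rate valid in Propositions A.1 and A.2. Let $k$ be the least integer with $r^k\le\alpha^2$, so that $1\le k\le L\log(2/\alpha)$. It suffices to prove the bounds with an extra factor $k^2$, since $q$ can be increased slightly. Write $\|\cdot\|_2$ for the $L^2$ norm.

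Let $g_t$ be either $\xi_t^\top$ or $K_t$, with stationary mean $\bar g$. Put

$$\tilde g_t=\chi_tg_t-\bar g,\qquad\hat g_t=\sum_{j=0}^{k-1}\mathbb E_t\tilde g_{t+j},\qquad\epsilon_t=\mathbb E_t\tilde g_{t+k}.$$

By (4.13), $\|\tilde g_t\|_2\le L\alpha^{q/2-1}$, and hence $\|\hat g_t\|_2\le Lk\alpha^{q/2-1}$. Propositions A.1 and A.2 give $|\epsilon_t|\le L\alpha^{q-1}+L\alpha^2F_t^q$. Since also $|\epsilon_t|\le L/\alpha$,

$$\|\epsilon_t\|_2^2\le L\alpha^{2q-2}+L\alpha\le L\alpha^{q-1}.$$

The identity $\mathbb E_t[\tilde g_t+\hat g_{t+1}]=\hat g_t+\epsilon_t$ now gives

$$\begin{aligned}\big|\mathbb E[\tilde g_t\Delta_{t+1}+\hat g_{t+1}\Delta_{t+1}-\hat g_t\Delta_t]\big|&=\big|\mathbb E[(\tilde g_t+\hat g_{t+1})D_t+\epsilon_t\Delta_t]\big|\\&\le Lk\alpha^{q/2-1}\big(\|D_t\|_2+\sqrt\alpha\,\|\Delta_t\|_2\big).\end{aligned} \tag{4.17}$$

Take $g_t=\xi_t^\top$, and define $\mathcal V_t=\mathbb E[|\Delta_t|^2+2\alpha\hat g_t\Delta_t]$. Then

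$$\big|\mathcal V_t-\mathbb E|\Delta_t|^2\big|\le\tfrac12\mathbb E|\Delta_t|^2+Lk^2\alpha^q. \tag{4.18}$$

In (4.11), bound the part with $\chi_t=0$ by (4.14) and (4.13). Bound the part with $\chi_t=1$ by (4.17). Summing over $h$ steps and using (4.16), we get

$$\mathcal V_{t+h}-\mathcal V_t+\mathcal D_t\le L\alpha^q+Lk\alpha^{q/2}\sqrt{\mathcal D_t}.$$

Therefore

$$\mathcal V_{t+h}-\mathcal V_t+\tfrac12\mathcal D_t\le Lk^2\alpha^q. \tag{4.19}$$

By (4.16) and (4.18), it follows that $\mathcal V_{t+h}\le(1-\nu\alpha)\mathcal V_t+Lk^2\alpha^q$. Iterating proves (i) at multiples of $h$, and (4.15) extends it to all $t$.

*Part (ii).* Apply Lemma 4.1 with $\Gamma_t=(I+\alpha K_t)^{-1}$ and $u_t=\alpha\Gamma_tb_t$. To check its main hypothesis, choose $m$ so that $S_1,\dots,S_m$ include every state with positive probability.

On this event, suppose $|\Pi_{0,m}v|=|v|$. Apply (3.4) with zero rewards and initial vector $v$. It shows that no step moves $v$ and that $\Phi v=0$, so $v=0$. Thus $\|\Pi_{0,m}\|<1$ with positive probability. Since always $\|\Pi_{0,m}\|\le1$, we have $\mathbb E\log\|\Pi_{0,m}\|<0$.

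Use the coupling of Section 4.1. The matrix $K_t$ is Lipschitz in the traces (Appendix A), and $\|\Gamma'_t-\Gamma_t\|\le\alpha\|K_t'-K_t\|$. Hence $\theta_t-\vartheta_t\to0$ almost surely, for a stationary solution $\vartheta_t$. By (i) and Fatou's lemma, $\vartheta_0$ is square integrable. By the ergodic theorem, $\bar\theta_t\to\theta^\alpha=\mathbb E\vartheta_0$ almost surely.

It remains to bound the bias for $\alpha<1$. Apply the preceding estimates to the stationary solution. There $\mathcal V_t$ is constant, so (4.19) gives $\mathcal D_t\le Lk^2\alpha^q$. Since $\mathbb ED_t=\mathbb E\xi_t=0$, we have $\mathbb E[K_t\Delta_{t+1}]=0$. With $g_t=K_t$, this reads

$$H(\theta^\alpha-\theta^*)=-\mathbb E[\tilde g_t\Delta_{t+1}]-\mathbb E[(1-\chi_t)K_t\Delta_{t+1}].$$

By stationarity, (4.16) and (4.17), the first term has norm at most $Lk^2\alpha^{q-1}$.

For the second term, bounding each summand of (3.2) and using $\omega_1\le\omega_0/(1-\gamma)$ gives $|K_tv|^2\le LF_t\,v^\top K_tv$. So its norm is at most

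$$L\big(\mathbb E[(1-\chi_t)F_t]\ \mathbb EQ_t\big)^{1/2}\le Lk\alpha^{q-1}.$$

Since $H$ is invertible, the proof is complete. ∎

## 5 Discussion

### 5.1 The Variance Problem

The results separate two causes of high variance in emphatic learning. One is the size of the traces, which is measured by $\kappa$. The other is the compounding of large explicit steps, which is measured by $J$. The second is what destroys all moments of the iterates, and Theorem 3.2 shows that no reduction of a constant stepsize removes it.

Monotone ETD(λ) removes the second cause at every stepsize. In (3.4) the trace enters the *squared* norm only linearly, so a bounded mean of the trace is enough to bound the variance of the iterates. The first cause remains visible in the exponent $q-1$ of the error bounds. The implicit step has a bias, but by Theorem 3.5(ii) it vanishes with the stepsize.

### 5.2 Open Issues

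We assumed a constant discount factor, positive interest and, for finite problems, an aperiodic behavior chain. The setting of [27] is more general. In particular, our bounds for the variant use $\gamma<1$ at each step, so states with discount one need a further argument.

The lower bounds in Theorem 3.2 exclude a null set of features. They therefore do not determine the constant for a particular structured choice, such as tabular features. We have also not identified the limit law of the normalized error as $\alpha\to0$, and we make no claim that the exponents in Theorems 3.4 and 3.5 are optimal. The practical performance of the variant remains to be tested.

## Appendix A: Key Properties of Trace Iterates

The first proposition gives quantitative forms of properties established in [26, 27].

**Proposition A.1.** *Under Assumption 2.1 the following hold.*

*(i) We have $F_t\ge1$. The vector $e_t/F_t$ is a convex combination of past features, with weights that do not depend on $\Phi$.*

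*(ii) Consider two trace sequences driven by the same data from time $t$ on. Their distance at time $t+j$ is at most $Lw_t\cdots w_{t+j-1}$ times their distance at time $t$. The product $w_t\cdots w_{t+j-1}$ has conditional mean $\gamma^j$ and is almost surely $O(\gamma^j)$.*

*(iii) For $1\le q<\kappa$, we have $\mathbb E_tF_{t+j}^q\le L(1+r^jF_t^q)$.*

*The traces have a stationary version with the same properties, and with $\mathbb EF_0^q<\infty$ for $1\le q<\kappa$.*

*Proof.* Part (i) follows by induction from $F_t=\gamma\lambda_t\rho_{t-1}F_{t-1}+M_t$.

For (ii), the differences $\delta F$ and $\delta e$ satisfy

$$\delta F_{t+1}=w_t\,\delta F_t,\qquad\delta e_{t+1}=w_t\big(\lambda_{t+1}\,\delta e_t+(1-\lambda_{t+1})\,\delta F_t\,\phi_{t+1}\big).$$

So each step multiplies $\max\{|\delta e_t|,\ |\delta F_t|\max_s|\phi(s)|\}$ by at most $w_t$. The products $\rho_t\cdots\rho_{t+j-1}$ form a nonnegative martingale with mean one, and are therefore almost surely bounded.

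For (iii), $\Lambda(q)<0$ gives

$$\mathbb E_t(w_t\cdots w_{t+j-1})^q=(P_q^j\mathbf 1)(S_t)\le Lr^j.$$

Expand (2.1) and apply Minkowski's inequality.

Finally, on a two-sided stationary trajectory, start the traces at time $-k$ and let $k\to\infty$. The same bounds give convergence almost surely and in $L^q$. The limit is the stationary version. ∎

**Proposition A.2.** *Let $g_t$ be a fixed linear function of $(H_t,K_t,b_t)$, with stationary mean $\bar g$. Under Assumption 2.1, for $1<q<\min\{\kappa,2\}$,*

$$|\mathbb E_tg_{t+j}-\bar g|\le Lr^jF_t,\qquad\mathbb E_t\max_{k\le m}\Big|\sum_{j<k}(g_{t+j}-\bar g)\Big|^q\le LmF_t^q .$$

*Proof.* The traces lie in the convex set $\{F\ge1,\ |e|\le F\max_s|\phi(s)|\}$. On this set $ee^\top/F$ has bounded derivatives. Hence $H_t$, $K_t$ and $\mathbb E_tg_t$ are Lipschitz in $(e_t,F_t)$.

Let $k=\lfloor j/2\rfloor$. Let $f_k(s)$ be the mean of $g_k$ when the process starts at $s$ with the standard initial traces, so that $|f_k|\le L$. By Proposition A.1(ii),

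$$\big|\mathbb E_{t+j-k}\,g_{t+j}-f_k(S_{t+j-k})\big|\le L\gamma^kF_{t+j-k}.$$

Taking expectations in the stationary version shows that $\bar g$ is within $L\gamma^k$ of the stationary mean of $f_k$. Now take $\mathbb E_t$ instead, and use the geometric convergence of an irreducible aperiodic finite chain [19]. This proves the first bound.

It follows that $\psi_t=\sum_{j\ge0}(\mathbb E_tg_{t+j}-\bar g)$ satisfies $|\psi_t|\le LF_t$. The variables $g_t-\bar g+\psi_{t+1}-\psi_t$ are martingale differences. For real martingale differences $X_j$ and $1\le q\le2$, the inequality of von Bahr and Esseen [25] states that $\mathbb E|\sum_jX_j|^q\le2\sum_j\mathbb E|X_j|^q$. Apply it coordinatewise, together with Doob's maximal inequality and Proposition A.1(iii). The boundary terms are handled by $\max_j|\psi_j|^q\le\sum_j|\psi_j|^q$. This proves the second bound. ∎
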